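# AUC Optimization with Two Reject Costs Recovers the Class Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In AUC optimization with a reject option, a pair is left unranked when its two scores are closer than a threshold set by the reject cost. This work asks at how many costs a score must be nearly optimal before it is nearly optimal at every cost. Under a density condition on the log-odds, this is the same as asking when the score recovers the class probability up to an intercept. One cost never suffices. Two costs suffice exactly when the ratio $\theta$ of their thresholds is irrational, and we determine the best regret transfer, up to constants, for every such $\theta$. Its optimal exponent is $2/(2\mu+1)$, where $\mu$ is the irrationality exponent of $\theta$. For almost every choice of $k$ costs, the optimal exponent is $(2k-2)/(2k+1)$. The upper bounds rest on a proof that the cube root of the Cramér–von Mises discrepancy is a metric, and they are matched by staircase-shaped scores with optimal AUC.

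## Introduction

A system that prioritizes patients or loan applications should be able to say that two cases are too close to call. Shen, Yang, and Gao (2020) formalized this as AUC optimization with a reject option. A mis-ranked pair costs $1$ and a rejected pair costs $d$. The Bayes rule rejects a pair when its log-odds differ by at most $\tau=\ln((1-d)/d)$, so a single score, the log-odds, is optimal at every cost.

That paper remarks that its Bayes score is not the only one, and it tabulates performance at five costs. The cost that matters in use is seldom known in advance. We therefore ask: *if a score is nearly optimal at a few reject costs, must it be nearly optimal at all of them?*

The two neighboring problems suggest that the answer is no. Ordinary AUC is unchanged by any increasing distortion of the score. Classification with a reject option only compares the estimated probability with $d$ and $1-d$, so finitely many costs leave the estimate free between finitely many thresholds. For ranking with a reject option, however, two costs are usually enough, and their arithmetic governs the strength of the guarantee.

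We assume that the log-odds have a density bounded above and below on a sufficiently long interval, and we place no restriction on the score. The contributions are:

- We show that optimality at given costs forces optimality at all costs if and only if two of their thresholds have an irrational ratio. The score is then the log-odds up to an additive constant.
- For two costs with irrational ratio $\theta$, we find the least total regret of a score whose probability estimate has error at least $\epsilon$. Up to constant factors in the regret and in $\epsilon$, it is
$$\epsilon^3\min_{1\le q\le 1/\epsilon}\|q\theta\|^2,$$
where $\|\cdot\|$ is the distance to the nearest integer. For example, if $\theta$ is the golden ratio, then regret $\delta$ at the two costs implies regret $O(\delta^{2/5})$ at every cost. No pair of costs gives a larger exponent.
- For almost every choice of $k\ge2$ costs, we show that the least total regret is $\epsilon^{2+3/(k-1)}$ up to logarithmic factors.

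## Related Work

The reject option in classification goes back to Chow (1970), with excess risk analyses by Herbei and Wegkamp (2006) and Bartlett and Wegkamp (2008). In ranking, Mao, Mohri, and Zhong (2023) reject pairs of nearby inputs and prove surrogate bounds. Pugnana and Ruggieri (2023) reject single instances to raise the AUC, and Ferrara et al. (2026) characterize optimal pair rejection at a prescribed coverage. To our knowledge, transfer of ranking regret between reject costs has not been studied.

Good probability estimates give good rankings (Kotłowski, Dembczyński, and Hüllermeier 2011; Agarwal 2014). Known converses need more than a good score at finitely many tasks. Narasimhan and Agarwal (2013) turn a ranker into a probability estimator by fitting an isotonic map on further labeled data. Langford and Zadrozny (2005) obtain probabilities from classifiers across the whole range of misclassification costs. Our converse uses two costs and leaves only an intercept to fit.

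Several ideas come from other fields. Luce and Edwards (1958) showed that a scale built from one just noticeable difference is determined only up to a periodic function, which is the ambiguity in Proposition 2. It is classical that two incommensurable periods force a continuous function to be constant, and Fine and Wilf (1965) treat bounded intervals. These facts explain the case of zero regret.

The closest quantitative work is by Galatolo and Sorrentino (2022). They use discrepancy to show that the invariant measure of an irrational rotation is Hölder stable, with any exponent below $1/\mu$, under uniformly small perturbations. We also use discrepancy. However, regret $\delta$ controls the uniform size of the corresponding perturbation only to order $\delta^{1/3}$, even for monotone scores. That route suggests $\epsilon^{3\mu}$, whereas the sharp order is $\epsilon^{2\mu+1}$. Our staircase scores use the mechanism of the compression waves of Michor and Mumford (2005).

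The next two sections set up the problem and show when transfer fails. We then prove the matching bounds and apply them to concrete costs.

## Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$ with class-conditional distributions $\mathcal D^\pm$ and $p=\Pr[y=+1]$. Write
$$\eta(\mathbf x)=\Pr[y=+1\mid\mathbf x],\qquad s(\mathbf x)=\ln\frac{\eta(\mathbf x)}{1-\eta(\mathbf x)}.$$
A *score* is any measurable function $g:\mathcal X\to\mathbb R$. A cost $d\in(0,1/2]$ has *threshold* $\tau=\ln((1-d)/d)$. For independent $\mathbf x^\pm\sim\mathcal D^\pm$, the risk is
$$R_d(g)=\Pr[g(\mathbf x^+)-g(\mathbf x^-)<-\tau]+d\Pr[\,|g(\mathbf x^+)-g(\mathbf x^-)|\le\tau\,].$$
This is the risk of Shen, Yang, and Gao (2020), with their $f=-e^{-g}$ and $\kappa=e^{-\tau}$. It is minimized by $s$, and the *regret* is
$$\mathrm{Reg}_d(g)=R_d(g)-R_d(s).$$

No pairwise risk changes when a constant is added to $g$. We therefore measure the quality of $g$ as a probability estimate by
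$$\mathrm{err}(g)^2=\inf_{b\in\mathbb R}\ \mathbb E\Big[\Big(\frac1{1+e^{-g(\mathbf x)-b}}-\eta(\mathbf x)\Big)^2\Big].$$

For irrational $\theta$, put
$$\psi(T)=\min_{q\in\mathbb Z,\ 1\le q\le T}\|q\theta\|,\qquad \mu=1+\limsup_{T\to\infty}\frac{\ln(1/\psi(T))}{\ln T}.$$
The *irrationality exponent* $\mu$ is at least $2$, with equality for almost every $\theta$. We call $\theta$ *badly approximable* if $T\psi(T)$ is bounded away from zero. The denominators $q_n$, $n\ge1$, of the continued fraction convergents of $\theta$ satisfy (Khinchin 1964)
$$\frac1{2q_{n+1}}<\|q_n\theta\|<\frac1{q_{n+1}},\qquad \psi(T)=\|q_n\theta\|\quad\text{for }q_n\le T<q_{n+1}.\tag{1}$$

## AUC Optimization with Several Reject Costs

Fix costs $1/2>d_1>\dots>d_k>0$, with thresholds $\tau_1<\dots<\tau_k$ and ratios $\theta_i=\tau_i/\tau_1$. The following condition is in force throughout.

**Assumption.** The log-odds $s(\mathbf x)$ take values in a bounded interval of length $L>\tau_1+\tau_k$, on which they have a density bounded away from zero and infinity.

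The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\mathcal D$ and $d_1,\dots,d_k$. Define
$$\mathrm{Reg}(g)=\sum_{i=1}^k\mathrm{Reg}_{d_i}(g),\qquad \Psi(\epsilon)=\inf\{\mathrm{Reg}(g):\mathrm{err}(g)\ge\epsilon\}.$$
Thus $\Psi$ is the largest nondecreasing function with $\Psi(\mathrm{err}(g))\le\mathrm{Reg}(g)$ for all $g$. Our goal is to determine it.

Reweight the marginal distribution of $\mathbf x$ by the reciprocal of the density of $s(\mathbf x)$. This gives a comparable measure $m$ on $\mathcal X$, under which $s$ is distributed as Lebesgue measure on its interval. Primes denote values at a second instance $\mathbf x'$. Let $M_\tau$ be the set of ordered pairs for which exactly one of $g-g'>\tau$ and $s-s'>\tau$ holds, and set
$$\mathcal E_\tau(g)=\iint_{M_\tau}|s-s'-\tau|\,dm\,dm',\qquad \mathrm{dist}(g)^2=\inf_b\int\min(|g+b-s|,1)^2\,dm.$$

The first lemma shows that estimating the probability and being good at every cost are the same requirement.

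**Lemma 1.** *We have $\mathrm{Reg}_d(g)\asymp\mathcal E_\tau(g)$ uniformly for $0\le\tau\le L+1$, and*
$$\sup_{0<d\le1/2}\mathrm{Reg}_d(g)\asymp\mathrm{dist}(g)^2\asymp\mathrm{err}(g)^2.$$

*Proof.* Since $s$ is bounded, the logistic transforms of $s+u$ and $s$ differ by an amount comparable to $\min(|u|,1)$. Hence $\mathrm{dist}\asymp\mathrm{err}$.

Put $z=s-s'-\tau$. Bayes' formula gives
$$R_d(g)=d+\frac{1-d}{p(1-p)}\,\mathbb E\big[(1-\eta)\eta'(1-e^z)\,\mathbb I[g-g'>\tau]\big],$$
where the two instances are drawn independently from the marginal. As $z\le L$, we obtain, uniformly in $d$,
$$\mathrm{Reg}_d(g)=\frac{1-d}{p(1-p)}\,\mathbb E\big[(1-\eta)\eta'\,|1-e^z|\,\mathbb I[M_\tau]\big]\asymp\iint_{M_\tau}\min(|z|,1)\,dm\,dm'.\tag{2}$$
This proves the first claim.

Let $u=g+b-s$. On $M_\tau$ we have $|z|\le|u|+|u'|$, so $|z|\le2|u|$ or $|z|\le2|u'|$. In the first case integrate over $\mathbf x'$ first, and in the second over $\mathbf x$ first. Both give $O(\int\min(|u|,1)^2dm)$. Thus $\mathrm{Reg}_d(g)\lesssim\mathrm{dist}(g)^2$.

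Conversely, let $t$ lie strictly between $s-s'$ and $g-g'$. Then $(\mathbf x,\mathbf x')\in M_t$ if $t>0$, and $(\mathbf x',\mathbf x)\in M_{-t}$ if $t<0$. In both cases the pair has weight $|s-s'-t|$. Hence
$$2\int_0^{L+1}\mathcal E_t(g)\,dt\ge\frac12\iint\min(|u-u'|,1)^2\,dm\,dm'\ge\frac L2\,\mathrm{dist}(g)^2.\qquad\square$$

Translating $s$ changes neither $\mathcal E_\tau$ nor $\mathrm{dist}$. Dividing $s$, $g$, $m$ and the thresholds by $\tau_1$ changes them by bounded factors. In the proofs below we therefore take
$$s\in[0,L],\qquad\tau_i=\theta_i,\qquad\theta_1=1,\qquad L>1+\theta_k,$$
and we write $\mathcal E=\sum_i\mathcal E_{\theta_i}(g)\asymp\mathrm{Reg}(g)$.

The simplest competitors to the log-odds are periodic distortions. For an integer $q\ge1$ and $0\le a\le1/(4\pi q)$, let $H(t)=t+a\sin(2\pi qt)$. Then
$$H'\ge\tfrac12,\qquad |H(t+\theta_i)-H(t)-\theta_i|\le2\pi a\|q\theta_i\|.\tag{3}$$

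**Proposition 2.** *If all the $\theta_i$ are rational, and in particular if $k=1$, then some score has $\mathrm{Reg}(g)=0$ and $\mathrm{err}(g)>0$. For any $k\ge2$ costs, $\Psi(\epsilon)\lesssim\epsilon^{2+2/(k-1)}$ for small $\epsilon$.*

*Proof.* Take $g=H(s)$, so that $\mathrm{dist}(g)\gtrsim a$. By Eqn. (3), pairs in $M_{\theta_i}$ satisfy $|s-s'-\theta_i|\le4\pi a\|q\theta_i\|$. Hence $\mathcal E\lesssim a^2\max_i\|q\theta_i\|^2$. For the first claim, let $q$ be a common denominator and take $a>0$. For the second, Dirichlet's theorem gives $q\le1/(4\pi a)$ with $\max_i\|q\theta_i\|\lesssim a^{1/(k-1)}$. Take $a=C\epsilon$. $\square$

## Main Theoretical Analysis

From now on $k\ge2$. Small regret at threshold $\theta_i$ says that the distribution of the score looks nearly the same after a shift by $\theta_i$. We will compose many such shifts, and the next lemma controls how their errors accumulate. We know no earlier source for it.

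Consider bounded, continuous, nondecreasing functions on $\mathbb R$ that share the same limit at $-\infty$ and the same limit at $+\infty$. For two such functions define
$$\Delta(F_1,F_2)=\Big(\int(F_1-F_2)^2\,dF_1\Big)^{1/3}.$$
The integral is the Cramér–von Mises discrepancy.

**Lemma 3.** *$\Delta$ is a metric, and $\sup|F_1-F_2|^3\le3\Delta(F_1,F_2)^3$.*

*Proof.* Symmetry holds because $\int(F_1-F_2)^2\,d(F_1-F_2)=0$. Suppose $F_2(v)-F_1(v)=\delta>0$. To the right of $v$ we have $F_2-F_1\ge\delta-(F_1-F_1(v))$, and $F_1$ still increases by at least $\delta$. Hence $\Delta^3\ge\delta^3/3$.

For the triangle inequality, fix $\alpha,\beta>0$ with $\alpha+\beta=1$, and put
$$X=\frac{F_2-F_1}\alpha,\qquad Y=\frac{F_3-F_2}\beta,\qquad Z=F_3-F_1=\alpha X+\beta Y.$$
Consider the signed measures
$$\omega_1=(X^2-Z^2)\,dF_1+Y^2\,dF_2,\qquad\omega_2=X^2\,dF_2+(Y^2-Z^2)\,dF_3.$$
Their difference is $\omega_2-\omega_1=d\Theta$, where
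$$3\Theta=\alpha X^3+\beta Y^3-Z^3=\alpha\beta(X-Y)^2(X+Y+Z).$$

Let $U$ be the open set on which $(X-Y)(X+Y+Z)<0$. We claim that $X^2\ge Z^2$ outside $U$. If $X>Y$ there, then $X\ge Z\ge Y$ and $X+Y+Z\ge0$, so $X+Z\ge0$ and the claim follows. The case $X<Y$ follows by changing signs, and the case $X=Y$ is trivial. Exchanging $X$ and $Y$ shows that $Y^2\ge Z^2$ on $U$.

Thus $\omega_1(U^c)\ge0$ and $\omega_2(U)\ge0$. The function $\Theta$ vanishes at both ends of every component of $U$, including infinite ends, so $\omega_1(U)=\omega_2(U)$. Therefore $\omega_1(\mathbb R)\ge0$, that is,
$$\Delta(F_1,F_3)^3\le\frac{\Delta(F_1,F_2)^3}{\alpha^2}+\frac{\Delta(F_2,F_3)^3}{\beta^2}.$$
The infimum of the right side over $\alpha$ is $(\Delta(F_1,F_2)+\Delta(F_2,F_3))^3$. $\square$

For a score $g$, define
$$F(v)=m\{g\le v\},\qquad w(v)=F(v)-v,\qquad D_\sigma(v)=w(v+\sigma)-w(v).$$
Lemmas 4–6 assume that $F$ is continuous. This restriction is removed in Theorem 7.

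**Lemma 4.** *For $0<\theta<L$, each of the following is at most $2\mathcal E_\theta(g)$:*
$$\int_{s\le L-\theta}\big(F(g+\theta)-s-\theta\big)^2dm,\qquad\int_{s\ge\theta}\big(F(g-\theta)-s+\theta\big)^2dm,\qquad\int_{F\le L-\theta}D_\theta^2\,dF.$$

*Proof.* Fix $\mathbf x'$ and put $t=\min(s'+\theta,L)$. The section of $M_\theta$ at $\mathbf x'$ is the symmetric difference of $\{g\le g'+\theta\}$ and $\{s\le t\}$. These sets have measures $F(g'+\theta)$ and $t$. The section therefore contains a set of measure at least $\delta=|F(g'+\theta)-t|$ on which $s$ lies on one side of $t$. Since $|s-s'-\theta|\ge|s-t|$, this set contributes at least $\delta^2/2$. Hence
$$\int\big(F(g+\theta)-\min(s+\theta,L)\big)^2dm\le2\mathcal E_\theta(g).\tag{4}$$
This gives the first bound. Replacing $(s,g)$ by $(L-s,-g)$ gives the second.

For the third, note that $F(g)$ has the same distribution as $s$. Both $F(g+\theta)$ and $\min(F(g)+\theta,L)$ are nondecreasing in $g$. Among couplings of two distributions, the monotone one minimizes the mean squared difference. So Eqn. (4) remains true with $F(g)$ in place of $s$. $\square$

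The shifts that we compose are
$$\Lambda_N=\Big\{n_1+\sum_{i=2}^kn_i\theta_i:\ n_1\in\mathbb Z,\ \ n_2,\dots,n_k\in\{0,\dots,N-1\}\Big\}.$$
To keep away from the ends of $[0,L]$, set
$$h=\frac{\min(1,\,L-1-\theta_k)}{20},\qquad K=[2h,L-2h],\qquad V_t=\{v:|F(v)-t|\le h\}.$$

**Lemma 5.** *There is a constant $c_0>0$ with the following property. If $N^3\mathcal E\le c_0$, $\sigma\in\pm\Lambda_N$ and $t,t+\sigma\in K$, then*
$$|D_\sigma|<h\ \text{ on }V_t,\qquad\int_{V_t}D_\sigma^2\,dF\lesssim N^3\mathcal E.$$

*Proof.* There is a walk inside $K$ from $t$ to $t+\sigma$ with $n\lesssim N$ steps of the form $\pm\theta_i$. For $\sigma\in\Lambda_N$, precede each required step $+\theta_i$, $i\ge2$, by unit steps down to within distance $1$ of the left end of $K$. The step then stays in $K$, because $|K|>1+\theta_k$. Finish with unit steps. For $\sigma\in-\Lambda_N$, reverse a walk from $t+\sigma$ to $t$.

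For $y\in K$, let $F_y(v)$ be $F(v+y)-y$ clipped to $[-2h,2h]$. All these functions have limits $-2h$ and $2h$. If $y,y+\theta_i\in K$, then $y+2h\le L-\theta_i$. Since clipping is a contraction, Lemma 4 gives
$$\Delta(F_y,F_{y+\theta_i})^3\le\int_{|F-y|\le2h}D_{\theta_i}^2\,dF\le2\mathcal E.$$
By Lemma 3,
$$\Delta(F_t,F_{t+\sigma})^3\le2n^3\mathcal E,\qquad\sup|F_t-F_{t+\sigma}|\le(6n^3\mathcal E)^{1/3}<h,$$
provided $c_0$ is small enough. Finally, for $v\in V_t$,
$$|F_t(v-t)-F_{t+\sigma}(v-t)|\ge\min(|D_\sigma(v)|,h).$$
Both claims follow. $\square$

The next lemma passes from the distribution of the score back to the score itself. Write $V=V_{L/2}$ and $\Sigma=[7h-L/2,\ L/2-7h]$.

**Lemma 6.** *With $A=\int_V\int_\Sigma D_\sigma(v)^2\,d\sigma\,dF(v)$, we have $\mathrm{dist}(g)^2\lesssim\mathcal E+A$.*

*Proof.* The set $V$ has $dF$-measure $2h$, so some $v_0\in V$ satisfies $\int_\Sigma D_\sigma(v_0)^2d\sigma\le A/(2h)$. After adding the same constant to $g$ and $v_0$, we may assume $v_0=F(v_0)$. Then $w(v_0)=0$ and $|v_0-L/2|\le h$, so
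$$\int_{8h}^{L-8h}w(v)^2\,dv\le\frac A{2h}.$$
Let $w^*$ be the Hardy–Littlewood maximal function of $w\,\mathbb I_{[8h,L-8h]}$. The $L^2$ maximal inequality gives $\int(w^*)^2\lesssim A$.

Take an instance with $s\le L/2$, and put
$$t=s+1\in[9h,L-9h],\qquad\zeta=F(g+1)-t,\qquad z=\min(|g-s|,h).$$
If $g>s$, monotonicity of $F$ gives $w\le\zeta-z/2$ on $[t+z/2,t+z]$. If $g<s$, it gives $w\ge\zeta+z/2$ on $[t-z,t-z/2]$. In either case $|w|\ge z/2-|\zeta|$ on a quarter of $[t-z,t+z]$. Hence
$$z\le2|\zeta|+8w^*(s+1).$$
Squaring, integrating and applying Lemma 4 gives $\int_{s\le L/2}z^2\,dm\lesssim\mathcal E+A$. For $s>L/2$, argue in the same way with $s-1$ and $g-1$. $\square$

Let $S=\sum_{i=2}^kn_i\theta_i$, where the $n_i$ are independent and uniform on $\{0,\dots,N-1\}$. Define the *discrepancy*
$$\rho_N=\sup_J\Big|\,\mathbb E\,\#\big(J\cap(S+\mathbb Z)\big)-|J|\,\Big|\le1,$$
with the supremum over bounded intervals. Consecutive points of $\Lambda_N$ are at most $\rho_N$ apart.

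When $k=2$ we write $\theta=\theta_2$. If $q$ is a convergent denominator of $\theta$, the points $n\theta$, $0\le n<q$, lie within $1/q$ of distinct multiples of $1/q$ modulo $1$. Therefore
$$\rho_q\le3/q.\tag{5}$$

**Theorem 7.** *For every score $g$ and every integer $N\ge1$,*
$$\mathrm{err}(g)^2\lesssim N^3\,\mathrm{Reg}(g)+\rho_N^2.\tag{6}$$
*If $k=2$ and $\theta$ is irrational, then for every convergent denominator $q\ge3/h$, with $\xi=\|q\theta\|$,*
$$\mathrm{err}(g)^2\lesssim q^3\,\mathrm{Reg}(g)+\big(\mathrm{Reg}(g)/\xi^2\big)^{2/3}+\xi^2.\tag{7}$$

*Proof.* We first reduce to continuous $F$. Let $g_\gamma=(1-\gamma)g+\gamma^2s$ for $0<\gamma<1$. For each pair, once $\gamma$ is small enough, $g_\gamma-g_\gamma'>\theta_i$ holds if and only if $g-g'>\theta_i$. By bounded convergence, both $\mathcal E$ and $\mathrm{dist}$ converge to their values at $g$ as $\gamma\to0$. Level sets of $g_\gamma$ for two different values of $\gamma$ meet inside a level set of $s$, which is null. So $g_\gamma$ has atoms for only countably many $\gamma$, and we may assume that $F$ is continuous.

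*Proof of Eqn. (6).* Since $\mathrm{err}\le1$, we may assume $N^3\mathcal E\le c_0$ and $\rho_N\le h$. For $\sigma\in\Sigma$, let $\sigma^-\le\sigma\le\sigma^+$ be its nearest neighbors in $\Lambda_N$. Then $L/2+\sigma^\pm\in[6h,L-6h]$, and Lemma 5 gives
$$|D_{\sigma^\pm}|<h\ \text{ on }V,\qquad\int_VD_{\sigma^\pm}^2\,dF\lesssim N^3\mathcal E.\tag{8}$$
Since $F$ is nondecreasing,
$$D_{\sigma^-}-\rho_N\le D_\sigma\le D_{\sigma^+}+\rho_N.$$
Thus $A\lesssim N^3\mathcal E+\rho_N^2$, and Lemma 6 applies.

*Proof of Eqn. (7).* We may assume $(q+1)^3\mathcal E\le c_0$. Take $N=q$, so that Eqn. (8) holds by Eqn. (5). We interpolate between $\sigma^-$ and $\sigma^+$ more accurately, using the short shift $\xi\in\pm\Lambda_{q+1}$. Note that $\xi<1/q$.

Let $\bar F$ be $F$ clipped to $[4h,L-4h]$. Applying Lemma 5 to a bounded number of points $t$ in this interval gives $\int D_\xi^2\,d\bar F\lesssim q^3\mathcal E$. For $j\in\mathbb Z$, put
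$$a_j=\max\big(\bar F((j+1)\xi)-\bar F(j\xi)-\xi,\ 0\big).$$
If $a_j>0$, then for $d\bar F$-almost every $v$ in the cell $[j\xi,(j+1)\xi)$,
$$D_\xi(v)\ge a_j-\big(\bar F(v)-\bar F(j\xi)\big).$$
The cell therefore contributes at least $a_j^3/3$ to $\int D_\xi^2\,d\bar F$, and so $\sum_ja_j^3\lesssim q^3\mathcal E$.

Define $B(y)=\sum_{j:\,|j\xi-y|\le4/q}a_j$. This sum has at most $9/(q\xi)$ terms, so Hölder's inequality gives
$$\int B(y)^3\,dy\le\Big(\frac9{q\xi}\Big)^2\,\frac8q\sum_ja_j^3\lesssim\frac{\mathcal E}{\xi^2}.\tag{9}$$

Let $v\in V$ and $\sigma\in\Sigma$. By Eqn. (8), $F(v+\sigma^\pm)\in[4h,L-4h]$. Hence $F=\bar F$ on $[v+\sigma^-,v+\sigma^+]$, an interval of length at most $3/q$. For $y'\le y$ in it, summing over the cells that meet $[y',y]$ gives
$$w(y)-w(y')\le B(v+\sigma)+2\xi.$$
Consequently,
$$D_{\sigma^+}(v)-B(v+\sigma)-2\xi\le D_\sigma(v)\le D_{\sigma^-}(v)+B(v+\sigma)+2\xi.$$
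Eqns. (8) and (9), with Hölder's inequality on $\Sigma$, give $A\lesssim q^3\mathcal E+(\mathcal E/\xi^2)^{2/3}+\xi^2$. Lemma 6 finishes the proof. $\square$

**Remark.** If some $\theta_i$ is irrational, then $\rho_N\to0$, as one sees by conditioning on the other $n_j$ and using equidistribution of the multiples of $\theta_i$. Eqn. (6) then gives $\Psi(\epsilon)>0$ for all $\epsilon>0$. Together with Lemma 1 and Proposition 2, this proves the criterion stated in the introduction.

The smooth distortions of Proposition 2 do not match Theorem 7. To match it, we round them to a staircase whose levels differ by exactly $\theta_i$ for most pairs at distance $\theta_i$. Wrong decisions then occur only near the jumps.

**Theorem 8.** *Let $N,q\ge1$ be integers and $0\le a\le1/(4\pi q)$. There is a score $g$, strictly increasing in $s$, such that*
$$\mathrm{Reg}(g)\lesssim N^{k-1}\Big(\frac{\rho_N}N+a\max_i\|q\theta_i\|\Big)^3,\qquad\mathrm{err}(g)\gtrsim\max\big(N^{-(k-1)},\ a-2\rho_N\big).$$

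*Proof.* Put
$$G_0(v)=\mathbb E\big[\lfloor v-S\rfloor-\lfloor-S\rfloor\big],\qquad W(v)=G_0(v)-v.$$
Then $W$ is $1$-periodic, vanishes at $0$, and has oscillation at most $\rho_N$. Average once more, and define
$$G(v)=v+\mathbb E\,W(v-S)=\mathbb E\big[G_0(v-S)+S\big].$$
This is a nondecreasing right-continuous step function with at most $(2N)^{k-1}$ jumps per period. It satisfies $G(v+1)=G(v)+1$ and $|G(v)-v|\le\rho_N$. For $i\ge2$, the average over $n_i$ telescopes, which gives
$$|G(v+\theta_i)-G(v)-\theta_i|\le\delta_0:=\rho_N/N.$$
This also holds for $i=1$.

Let $Q(t)=\min\{v:G(v)\ge t\}$. Since $Q(t)\le v$ if and only if $t\le G(v)$, we have $|Q(t)-t|\le\rho_N$ and
$$Q(t+\theta_i-\delta_0)\le Q(t)+\theta_i\le Q(t+\theta_i+\delta_0).$$
Set $P=Q\circ H$ and $\delta=2\delta_0+4\pi a\max_i\|q\theta_i\|\le3$. Then $P$ is a nondecreasing step function with $O(N^{k-1})$ jumps per unit interval. By Eqn. (3),
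$$P(t+\theta_i-\delta)\le P(t)+\theta_i\le P(t+\theta_i+\delta).\tag{10}$$
Our score is
$$g=\frac{s+P(s)}2.$$

We first bound its regret. By Eqn. (10), no pair with $|s-s'-\theta_i|>\delta$ lies in $M_{\theta_i}$. Suppose that $P$ is constant on $[s'+\theta_i-\delta,\ s'+\theta_i+\delta]$. By Eqn. (10), its value there is $P(s')+\theta_i$. For $s$ in this interval we then have
$$g-g'-\theta_i=\frac{s-s'-\theta_i}2,$$
so no pair with this $s'$ lies in $M_{\theta_i}$. The remaining $s'$ have measure $O(N^{k-1}\delta)$, and each contributes at most $\delta^2$. Hence $\mathcal E\lesssim N^{k-1}\delta^3$.

For the error, note that $u(t)=(P(t)-t)/2$ has slope $-1/2$ on each of $O(N^{k-1})$ intervals covering $[0,L]$. For every $b$, it follows that $|u+b|\ge cN^{-(k-1)}$ on at least half of $[0,L]$.

Moreover, $|u(t)-\tfrac a2\sin(2\pi qt)|\le\rho_N/2$. So $u\ge(a-2\rho_N)/4$ on a third of $[0,1]$, and $u\le-(a-2\rho_N)/4$ on another third. For every $b$, we have $|u+b|\ge(a-2\rho_N)/4$ on one of these two sets. $\square$

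We can now determine the transfer for every pair of costs not covered by the first claim of Proposition 2.

**Theorem 9.** *Let $k=2$ and let $\theta=\tau_2/\tau_1$ be irrational. For all small $\epsilon$,*
$$c\,\epsilon^3\,\psi(C/\epsilon)^2\ \le\ \Psi(\epsilon)\ \le\ C\,\epsilon^3\,\psi(c/\epsilon)^2.$$
*Consequently, the supremum of the exponents $\alpha\ge0$ for which there is a constant $C_\alpha$ with*
$$\sup_d\mathrm{Reg}_d(g)\le C_\alpha\,\mathrm{Reg}(g)^\alpha\quad\text{for all }g\tag{11}$$
*equals $2/(2\mu+1)$. The value $\alpha=2/5$ is admissible if and only if $\theta$ is badly approximable.*

*Proof.* For the lower bound, let $a>0$ be small and choose $n$ with $q_n\le1/a<q_{n+1}$. Put $q=q_n$. By Eqn. (1), $\xi=\|q\theta\|=\psi(1/a)<a$. If $\mathrm{Reg}(g)\le a^3\xi^2$, then each term on the right of Eqn. (7) is at most $a^2$. Hence $\mathrm{err}(g)\le C_1a$ for a constant $C_1$. Taking $a=\epsilon/(2C_1)$ gives $\Psi(\epsilon)\ge a^3\psi(1/a)^2$.

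For the upper bound, choose $n$ with $q_n\le1/(4\pi a)<q_{n+1}$. Apply Theorem 8 with $q=q_n$ and $N=q_{n+1}$. Since $1/N<4\pi a$, Eqns. (1) and (5) give
$$\mathrm{Reg}(g)\lesssim N\Big(\frac3{N^2}+\frac aN\Big)^3\lesssim\frac{a^3}{N^2}\le4a^3\,\psi\Big(\frac1{4\pi a}\Big)^2.$$
Also $\mathrm{err}(g)\gtrsim\max(1/N,\ a-6/N)\ge a/7$. Take $a$ to be a large constant times $\epsilon$.

By Lemma 1, Eqn. (11) with $\alpha>0$ is equivalent to $\Psi(\epsilon)$ being at least a constant times $\epsilon^{2/\alpha}$. By the bounds just proved, this holds exactly when $\psi(T)$ is at least a constant times $T^{3/2-1/\alpha}$. The last two claims follow from the definitions of $\mu$ and of bad approximability. $\square$

More costs improve the exponent, although Proposition 2 shows that it never reaches $1$.

**Theorem 10.** *Let $k\ge2$. For almost every $(d_1,\dots,d_k)$ and every $\mathcal D$ satisfying the Assumption,*
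$$\frac{\epsilon^{2+3/(k-1)}}{\ln^C(1/\epsilon)}\le\Psi(\epsilon)\le\epsilon^{2+3/(k-1)}\ln^C(1/\epsilon)$$
*for all small $\epsilon$. The supremum of the exponents in Eqn. (11) is then $(2k-2)/(2k+1)$.*

*Proof.* We use a standard metric estimate for the discrepancy. The Erdős–Turán inequality (Kuipers and Niederreiter 1974) gives, for every integer $T\ge1$ and an absolute constant $C_0$,
$$\rho_N\le\frac{C_0}T+C_0\sum_{j=1}^T\frac1j\prod_{i=2}^k\Big|\frac1N\sum_{n=0}^{N-1}e^{2\pi\sqrt{-1}\,jn\theta_i}\Big|.$$
Take $T=N^{k-1}$ and average over $(\theta_2,\dots,\theta_k)$ modulo $1$. Each factor has mean $O(\ln N/N)$, so $\rho_N$ has mean $O(N^{-(k-1)}\ln^kN)$. By Markov's inequality and the Borel–Cantelli lemma, almost every tuple of ratios satisfies
$$\rho_N\le N^{-(k-1)}\ln^{k+2}N$$
for all large powers of two $N$. The same is therefore true for almost every tuple of costs.

For the lower bound, choose a power of two with $N^{k-1}\asymp\epsilon^{-1}\ln^{k+3}(1/\epsilon)$. Then $\rho_N=o(\epsilon)$, and Eqn. (6) gives $\Psi(\epsilon)\gtrsim\epsilon^2/N^3$.

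For the upper bound, take the largest power of two with $N^{k-1}\le c/\epsilon$, where $c$ is small. Theorem 8 with $a=0$ gives a score with $\mathrm{err}(g)\ge\epsilon$ and $\mathrm{Reg}(g)\lesssim N^{-(2k+1)}\ln^{3k+6}N$. The claim about exponents follows from Lemma 1. $\square$

**Remark.** The scores in Proposition 2 and Theorem 8 are strictly increasing in $s$, so they have optimal AUC. Adding the cost $d=1/2$ to the list therefore changes none of our results.

**Remark.** The integrand in Eqn. (2) is nonnegative, so Theorem 7 can be localized. Suppose the density condition holds only on a bounded subinterval $I$ of length greater than $\tau_1+\tau_k$. Then Eqns. (6) and (7) hold with the error measured on $\{s\in I\}$. In particular, for Gaussian log-odds, zero regret at two costs with irrational $\theta$ forces $g-s$ to be almost surely constant.

## Examples

Close pairs of costs can behave very differently. The table takes $d_1=1/3$, so that $\tau_1=\ln2$, and writes $\varphi$ for the golden ratio.

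| $d_2$ | $\theta$ | Guarantee at all costs from $\mathrm{Reg}(g)\le\delta$ |
|---|---|---|
| $1/5$ | $2$ | regret can be positive even when $\delta=0$ |
| $1/4$ | $\log_23$ | $O(\delta^\alpha)$ for some $\alpha>0$ |
| $1/(1+2^\varphi)\approx0.246$ | $\varphi$ | $O(\delta^{2/5})$, which is sharp |

The second row reflects a general fact. An irrational ratio of logarithms of two positive rationals has a finite irrationality exponent (Baker 1975, Theorem 3.1). By Proposition 2 and Theorem 9, two rational costs therefore either fail to identify the score or identify it at a polynomial rate.

Shen, Yang, and Gao (2020) report results at $d=0.48$ and $d=0.46$, among other costs. The thresholds are $\ln(13/12)$ and $\ln(27/23)$. Their ratio is irrational by unique factorization, and their sum is below $1/4$. Once the log-odds satisfy the density condition with $L\ge1/4$, a single score that is nearly optimal at these two costs is nearly optimal at every cost.

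## Conclusion

Two reject costs with incommensurable thresholds make AUC optimization equivalent to estimating the class probability up to an intercept. We determined the regret transfer up to constants for every pair of costs, and up to logarithmic factors for almost every larger set. The results concern population risks under a density condition. The exact order remains open for the exceptional null set of tuples with $k\ge3$, and for the global error when the log-odds are unbounded.
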